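# Exact Asymptotic Accuracy of Blind Separation for Sources with Singular Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance bound of Pham and Garat for blind source separation degenerates when a source has infinite Fisher information. We find the bound that replaces it, and a blind procedure that attains it, when the density has finitely many dominant power singularities (jumps, poles, zeros or cusps) of order $\kappa\in(0,2)$, with polynomially smaller remainders. The sources are temporally independent, have Hölder continuous distribution functions and a moment of order greater than two, and at most one is Gaussian. For a record of length $T$, the contamination coefficients of a singular source, multiplied by $T^{1/\kappa}$, converge in law to an explicit functional of Poisson processes or white noises. Its second moment matrix is the exact local minimax bound. The procedure is not told the number, positions, order or shapes of the singularities, and it attains the classical bound for pairs of sources with finite Fisher information. Finally, we show that ignorance of a singular density can raise the asymptotic mean square error by an arbitrarily large factor.**

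***Index Terms*—Adaptive estimation, minimax bound, nonregular models, quasi-likelihood, separation of sources.**

## I. Introduction

THIS paper is concerned with the best accuracy at which a mixture of independent sources can be separated when their distributions are unknown. For temporally independent sources, Pham and Garat [18] showed that the errors of their quasi-maximum likelihood procedure are asymptotically Gaussian. For each pair of sources, the covariance matrix is at least $\mathbf J_{(ij)}^{-1}/T$, where

$$\mathbf J_{(ij)}=\begin{bmatrix}I_i\sigma_j^2&1\\1&I_j\sigma_i^2\end{bmatrix}\tag{1.1}$$

and $I_i$, $\sigma_i^2$ are the Fisher information and the variance of the $i$th source. Equality holds when the separating functions are the score functions, which they proposed to approximate by a projection. Amari and Cardoso [1] developed the semiparametric theory. Chen and Bickel [6] proved, under smoothness conditions, that the bound can be attained blindly.

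If $I_i=\infty$, the bound on the errors in the $i$th output is zero. This happens for the uniform sources simulated in [18]. Methods based on order statistics or on the range are available for bounded sources [17], [23], and convergence faster than $T^{-1/2}$ has been noted for bounded and for heavy-tailed sources [20].

For singular densities of known form, the limit theory and the efficiency of Bayes estimators are due to Ibragimov and Has'minskii [13]. Regression with jumps is treated in [7], [12] and [16]. For unknown densities, optimal rates in location and regression problems have been obtained up to constant or logarithmic factors [9], [10], [14], [15], [24]. We know of no published result giving the best constant, or a procedure attaining it, in the blind separation of such sources.

We obtain both in Theorem 2.1. The procedure finds the singularities, fits their shapes, and averages a conditional quasi-likelihood built from the nearby observations. Section III completes it so that (1.1) is attained for regular pairs. Section IV shows that the new bound can exceed the error achievable with a known density by any factor, a loss which does not occur in the regular case.

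We make the following assumptions throughout. The record is $\mathbf X(t)=\mathbf A\mathbf S(t)$, $t=1,\dots,T$, with $\mathbf A$ an unknown invertible matrix of order $K\ge2$. The $\mathbf S(t)$ are independent and identically distributed, with independent components of which at most one is Gaussian. Each component has a Hölder continuous distribution function and a finite moment of some order greater than two. The means are unknown.

After the outputs are matched with the sources, the $i$th output is proportional to $S_i-\sum_{j\ne i}c_{ij}S_j$. As in [18], the $c_{ij}$ are called contamination coefficients, and we put $\mathbf c_i=(c_{ij})_{j\neq i}$. The letters $c,C,\eta$ denote positive constants that may change from line to line, and $\tilde O$ means $O$ up to a power of $\ln T$. We also put

$$\varepsilon=T^{-1/2}\ln T,\qquad L_r=\exp[(\ln T)^{r/5}],\quad r=1,\dots,4.$$

In the list $\ln T,L_1,L_2,L_3,L_4,T$, every power of a term is negligible compared with the next term.

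## II. The Quasi-Likelihood Approach for Singular Sources

### A. Derivation of the Separation Procedure

Fix $i$. Write $S=S_i$, let $\mathbf Z$ be the vector of the other sources, and let $g$ be the square root of the density $f$ of $S$. For $\kappa\in(0,2)$, put $\beta=(\kappa-1)/2$. A *profile* is a nonconstant function

$$g_k=\alpha_k+G_k,\qquad G_k(x)=\begin{cases}p_kx^\beta,&x>0,\\ q_k|x|^\beta,&x<0,\end{cases}$$

where either $\alpha_k=0$ and $p_k,q_k\ge0$ (a pole, jump or zero), or $\alpha_k>0$ and $\beta>0$ (a cusp).

We call $S$ *singular of order* $\kappa$ if there are distinct points $a_1,\dots,a_m$, $m\ge1$, profiles $g_k$ and a number $\gamma>0$ such that, for $|w|\le s\le1$ and $M\ge2$,

$$\int_{-s}^{s}[g(a_k+x)-g_k(x)]^2dx\le Cs^{\kappa+\gamma},\tag{2.1}$$

$$\int_{\min_k|x-a_k|>Ms}[g(x+w)-g(x)]^2dx\le Cs^\kappa(M^{-\gamma}+s^\gamma).\tag{2.2}$$

We may suppose that $\kappa+\gamma\le2$. Condition (2.2) permits weaker singularities elsewhere. Taking $M=2$ and using (2.1) with the homogeneity of $G_k$, we get, for all $w$,

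$$\|g(\cdot+w)-g\|_2^2\le C|w|^\kappa.\tag{2.3}$$

The natural scale of the errors is therefore $h=T^{-1/\kappa}$.

Following Bickel [3], we reserve a small part of the record for training, namely the first $n=\lfloor T/\ln T\rfloor$ observations. Sections II-C and II-D extract from them:

- an initial separating vector $\mathbf b$ for $S$;
- a matrix $\mathbf B$ whose $K-1$ rows roughly extract $\mathbf Z$;
- a scale $\tilde h$, positions $\tilde a_k$ and working profiles $\hat g_k$.

For $t>n$, put

$$Y(t)=\mathbf b^\top\mathbf X(t),\qquad \tilde{\mathbf Z}(t)=\mathbf B\mathbf X(t)+\boldsymbol\zeta(t)/L_2,$$

where the $\boldsymbol\zeta(t)$ are independent standard Gaussian vectors generated by the user. This dither masks the trace of $S$ left in $\mathbf B\mathbf X$. Let $H=L_2\tilde h$, and let $\mathcal T_k$ be the set of $t>n$ with $|Y(t)-\tilde a_k|\le H$ and $|\tilde{\mathbf Z}(t)|\le L_1$.

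Suppose, as a working model, that $Y-\mathbf d^\top\tilde{\mathbf Z}$ is independent of $\tilde{\mathbf Z}$ and has profile $\hat g_k$ at $\tilde a_k+e_k$. The conditional likelihood of the selected observations is then

$$\mathcal L(\mathbf d,\mathbf e)=\prod_k\prod_{t\in\mathcal T_k}\frac{\hat g_k^2[Y(t)-\tilde a_k-e_k-\mathbf d^\top\tilde{\mathbf Z}(t)]}{\int_{-H}^H\hat g_k^2[y-e_k-\mathbf d^\top\tilde{\mathbf Z}(t)]\,dy}.$$

It does not involve the law of $\mathbf Z$, and it is unchanged when a $\hat g_k$ is multiplied by a constant. In the manner of Pitman [19], we take

$$\hat{\mathbf d}=\frac{\int\mathbf d\,\mathcal L}{\int\mathcal L},\qquad \hat{\mathbf b}=\mathbf b-\mathbf B^\top\hat{\mathbf d},\tag{2.4}$$

integrating over the cube $|d_j|,|e_k|\le L_1\tilde h$. We set $\hat{\mathbf d}=\mathbf 0$ if any quantity is undefined. The output is $\hat{\mathbf b}^\top\mathbf X$.

### B. Asymptotic Properties of the Estimator

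We first describe the limit. Let $\boldsymbol\theta=(\mathbf u,\mathbf v)\in\mathbb R^{K-1}\times\mathbb R^m$, and let $\mu$ be the product of Lebesgue measure and the law of $\mathbf Z$. Put

$$\Delta_k(x,\mathbf z)=G_k(x-v_k-\mathbf u^\top\mathbf z)-G_k(x),\qquad \Omega_M=\{|x|\le M,\ |\mathbf z|\le M\}.$$

For all $w$ and $M>0$,

$$\int[G_k(x-w)-G_k(x)]^2dx=J_k|w|^\kappa,\qquad \int_{|x|>M}[G_k(x-w)-G_k(x)]^2dx\le Cw^2M^{\kappa-2},\tag{2.5}$$

with $0<J_k<\infty$. The equality follows from homogeneity. The inequality follows from the equality if $|w|>M/2$, and by differentiation otherwise.

If $\alpha_k=0$, let $\Pi_k$ be a Poisson process of intensity $G_k^2\,d\mu$ and define

$$\Lambda_k(\boldsymbol\theta)=\lim_{M\to\infty}\exp\Big\{-\int_{\Omega_M}(2G_k\Delta_k+\Delta_k^2)\,d\mu\Big\}\prod_{\Pi_k\cap\Omega_M}\Big(1+\frac{\Delta_k}{G_k}\Big)^2.$$

This is the limit of a nonnegative supermartingale. If $\alpha_k>0$, let $W_k$ be a Gaussian white noise of intensity $\mu$ and define

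$$\Lambda_k(\boldsymbol\theta)=\exp\Big\{2\int\Delta_k\,dW_k-2\int\Delta_k^2\,d\mu\Big\}.$$

Take these fields independent and measurable, and put

$$\Lambda=\prod_k\Lambda_k,\qquad \boldsymbol\xi=\frac{\int\mathbf u\,\Lambda(\boldsymbol\theta)\,d\boldsymbol\theta}{\int\Lambda(\boldsymbol\theta)\,d\boldsymbol\theta},\qquad \mathbf V=E(\boldsymbol\xi\boldsymbol\xi^\top).$$

Next we describe the neighboring models, in which the singular points move separately. Choose smooth $\chi_k\ge0$ with bounded derivatives, $\sum\chi_k^2=1$, and $\chi_k=1$ near $a_k$. Let

$$f_{\mathbf v}(x)=\sum_k(\chi_k^2f)(x-v_k).$$

Denote by $P_{\boldsymbol\theta}$ the law of the record when $S$ has density $f_{h\mathbf v}$ and, for each $j\ne i$, $hu_j$ times the $i$th column of $\mathbf A$ is added to its $j$th column. Thus $P_{\mathbf 0}$ is the original law. Let $\Theta_R$ be the cube $[-R,R]^{K-1+m}$.

***Theorem 2.1:*** Under the assumptions of Section I, let the $i$th source be singular of order $\kappa$. Then $\mathbf V$ is finite and positive definite, and the following hold.

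(a) For the procedure (2.4), $T^{1/\kappa}\mathbf c_i$ converges in law to $\boldsymbol\xi$ under $P_{\boldsymbol\theta_T}$, for every bounded sequence $\boldsymbol\theta_T$.

(b) For every sequence of possibly randomized procedures, even ones that know everything except $\boldsymbol\theta$, and every vector $\mathbf w$,

$$\lim_{R\to\infty}\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{\boldsymbol\theta\in\Theta_R}E_{\boldsymbol\theta}\min\{M,\,T^{2/\kappa}(\mathbf w^\top\mathbf c_i)^2\}\ge\mathbf w^\top\mathbf V\mathbf w.$$

The procedure (2.4) gives equality for all $\mathbf w$.

The proof uses two lemmas. Recall that Poisson laws with intensities $\Gamma^2d\mu$ and $\tilde\Gamma^2d\mu$, where $\Gamma,\tilde\Gamma\ge0$, have Hellinger affinity $\exp(-\|\Gamma-\tilde\Gamma\|_2^2/2)$.

***Lemma 2.1:*** For each $T$, consider $m$ independent Poisson processes with finite intensities $\Gamma_{k,\boldsymbol\theta}^2\,d\mu$. The mark $\mathbf z$ may be accompanied by an independent auxiliary mark. Assume that, for every $k$ and $\boldsymbol\theta$:

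1. $\Gamma_{k,\boldsymbol\theta}-\alpha_{T,k}\to G_k+\Delta_k$ in $L^2(\Omega_M)$ for every $M$, where $\alpha_{T,k}=0$ if $\alpha_k=0$ and $\alpha_{T,k}\to\infty$ otherwise;
2. $\lim_M\limsup_T\int_{\Omega_M^c}(\Gamma_{k,\boldsymbol\theta}-\Gamma_{k,\mathbf 0})^2d\mu=0$.

Then, under $\boldsymbol\theta=\mathbf 0$, the finite-dimensional laws of the likelihood ratio converge to those of $\Lambda$.

*Proof:* The ratio is the product of a factor from $\Omega_M$ and a factor from its complement. By condition 2 and the affinity formula, the latter is close to one in probability when $M$, and then $T$, are large.

On $\Omega_M$, replacing $\Gamma_{k,\boldsymbol\theta}$ by $\alpha_{T,k}+G_k+\Delta_k$ changes each law by $o(1)$ in total variation. It therefore does not affect the limit law of the ratios. If $\alpha_k=0$, we obtain the expression defining $\Lambda_k$. Otherwise, with $\Gamma=\alpha_{T,k}+G_k$, the log ratio is

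$$2\int_{\Omega_M}\ln\Big(1+\frac{\Delta_k}\Gamma\Big)(d\Pi-\Gamma^2d\mu)-\int_{\Omega_M}\Big[\Delta_k^2+2\Gamma\Delta_k-2\Gamma^2\ln\Big(1+\frac{\Delta_k}\Gamma\Big)\Big]d\mu,$$

where $\Pi$ is the observed process. Here $\Delta_k$ is bounded and $\Gamma\to\infty$ uniformly. The second integral tends to $2\int_{\Omega_M}\Delta_k^2d\mu$. The joint cumulants of the first term tend to those of $2\int_{\Omega_M}\Delta_kdW_k$. Letting $M\to\infty$ completes the proof. ■

The next lemma is a version of [13, Th. I.10.2], and the proof follows the method given there. The barycenter of $\Lambda_T$ over a set means $\int\boldsymbol\theta\Lambda_T/\int\Lambda_T$, with both integrals taken over that set.

***Lemma 2.2:*** Let $\Lambda_T\ge0$ be measurable fields whose finite-dimensional laws converge to those of $\Lambda$, with $\Lambda_T(\mathbf 0)=1$, $E\Lambda_T(\boldsymbol\theta)\le1$, and

$$E[\Lambda_T^{1/2}(\boldsymbol\theta)-\Lambda_T^{1/2}(\boldsymbol\theta')]^2\le C|\boldsymbol\theta-\boldsymbol\theta'|^\eta.\tag{2.6}$$

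Then the barycenter over any fixed cube with $\mathbf 0$ in its interior converges in law to that of $\Lambda$.

Suppose further that these bounds and

$$E\Lambda_T^{1/2}(\boldsymbol\theta)\le C\exp(-c|\boldsymbol\theta|^\eta)\tag{2.7}$$

hold on cubes that eventually contain every bounded set. Then the barycenter over these cubes converges in law to that of $\Lambda$ over the whole space, which has moments of all orders.

*Proof:* By Fatou's lemma, $\Lambda$ satisfies the same bounds. By the Schwarz inequality, $E|\Lambda_T(\boldsymbol\theta)-\Lambda_T(\boldsymbol\theta')|\le C|\boldsymbol\theta-\boldsymbol\theta'|^{\eta/2}$. Integrals over a fixed cube are thus approximated in mean by Riemann sums, uniformly in $T$, and so converge jointly in law. With $D=K-1+m$, the same inequality gives

$$P\Big(\int_{[0,s]^D}\Lambda_T\le s^D/2\Big)\le Cs^{\eta/2},\tag{2.8}$$

and likewise for $\Lambda$. This proves the first assertion.

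For the second, extend $\Lambda_T$ by zero outside its cube. Divide a unit cube at distance $R$ from the origin into cubes of side $s$, and approximate the integral of $\Lambda_T$ over it by a Riemann sum. Since the square root is subadditive, the expected square root of this integral is at most $Cs^{-D/2}e^{-cR^\eta}+Cs^{\eta/4}$. Take $s$ of order $e^{-cR^\eta/D}$ and sum over the unit cubes. With a new $c$, this yields

$$E\Big[\int_{|\boldsymbol\theta|>R}(1+|\boldsymbol\theta|)\Lambda_T\Big]^{1/2}\le Ce^{-cR^\eta},$$

and likewise for $\Lambda$. The convergence follows. By (2.8), the limiting barycenter has norm above $R+1$ with probability at most $Cs^{\eta/2}+Cs^{-D/2}e^{-cR^\eta}$. Taking $s=e^{-cR^\eta/D}$ gives the moments. ■

*Proof of Theorem 2.1:* We first check that the neighboring densities are uniformly singular. Since $f_{\mathbf v}^{1/2}(x)$ is the Euclidean norm of the vector with components $(\chi_kg)(x-v_k)$,

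$$[f_{\mathbf v'}^{1/2}(x)-f_{\mathbf v}^{1/2}(x)]^2\le\sum_k[(\chi_kg)(x-v_k')-(\chi_kg)(x-v_k)]^2.$$

Each $\chi_k$ is Lipschitz and vanishes near the $a_l$, $l\ne k$. Hence (2.3) and (2.2) give

$$\begin{gathered}\|f_{\mathbf v'}^{1/2}-f_{\mathbf v}^{1/2}\|_2^2\le C|\mathbf v'-\mathbf v|^\kappa,\\ \int_{\min_k|x-a_k-v_k|>Ms}(f_{\mathbf v'}^{1/2}-f_{\mathbf v}^{1/2})^2dx\le Cs^\kappa(M^{-\gamma}+s^\gamma),\end{gathered}\tag{2.9}$$

the second for $\max_k|v_k'-v_k|\le s\le1$ and $M\ge2$. For small $\mathbf v$, $f_{\mathbf v}$ equals $f(\cdot-v_k)$ on a fixed neighborhood of $a_k$. It therefore satisfies (2.1) and (2.2) at the points $a_k+v_k$, with the same profiles and uniform constants.

*Part (a).* Multiplying a source by a nonzero constant transforms $\mathbf c_i$ and $\boldsymbol\xi$ in the same way, so scales and signs may be fixed as convenient. Propositions 2.1 and 2.2 below show that, with probability tending to one, the training part gives

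$$\begin{gathered}Y=S+\boldsymbol\delta^\top\mathbf Z,\qquad \mathbf B\mathbf X=\mathbf Q\mathbf Z+\boldsymbol\nu Y,\qquad |\mathbf Q-\mathbf I|+|\boldsymbol\nu|=O(\varepsilon),\\ h\le\tilde h=\tilde O(h),\qquad|\boldsymbol\delta|+\max_k|\tilde a_k-a_k|=\tilde O(h).\end{gathered}\tag{2.10}$$

Here a factor $1+O(\varepsilon)$ has been absorbed into $S$, and $a_k$, $g_k$ refer to the resulting source. Moreover, after multiplication by a constant, $\hat g_k$ has level exactly $\alpha_k$, and its other parameters satisfy

$$|\hat\beta-\beta|+|\hat p_k-p_k|+|\hat q_k-q_k|=\tilde O(1/L_3).\tag{2.11}$$

We condition on any sequence of training samples with these properties and put $\hat\kappa=1+2\hat\beta$.

*Step 1: Reduction to the working model.* Define

$$\mathbf d^*=\mathbf Q^{-\top}\boldsymbol\delta,\qquad e_k^*=a_k-\tilde a_k-\tilde a_k\boldsymbol\nu^\top\mathbf d^*,$$

$$\mathbf U_k=\mathbf Q\mathbf Z+\boldsymbol\nu\tilde a_k+\boldsymbol\zeta/L_2,\qquad w_k=e_k^*+\mathbf U_k^\top\mathbf d^*.$$

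We make three changes, each of which alters the law of the selected data by $o(1)$ in total variation.

First, replace $\tilde{\mathbf Z}$ by $\mathbf U_k$ when $|Y-\tilde a_k|\le H$. Given $(Y,\mathbf Z)$, both are Gaussian with covariance $\mathbf I/L_2^2$, and their means differ by at most $|\boldsymbol\nu|H$. The squared Hellinger distance for the whole record is $O(T\varepsilon^2H^2L_2^2)=o(1)$.

Second, replace the binomial number of selected observations by a Poisson number with the same mean. The total variation distance is at most the selection probability [2], which tends to zero.

Third, given $(\mathbf Z,\boldsymbol\zeta)$, the variable $y=Y-\tilde a_k$ has root density $g(a_k+y-w_k+\boldsymbol\zeta^\top\mathbf d^*/L_2)$. Replace this by $\hat g_k(y-w_k)$. On the selected region $|y-w_k|\le2H$. By (2.3), (2.1) and (2.11), the squared distance between the root intensities is at most

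$$CT(|\mathbf d^*|/L_2)^\kappa+CTH^{\kappa+\gamma}+\tilde O(TH^\kappa/L_3^2)=o(1).$$

Now put $x=(y-w_k)/h$ and $\bar g_k(x)=[(T-n)h]^{1/2}\hat g_k(hx)$. The points $(x,\mathbf Z,\boldsymbol\zeta)$ form independent Poisson processes with root intensities $\Gamma_{k,\mathbf 0}$, where

$$\Gamma_{k,\boldsymbol\theta}=\bar g_k(x-v_k-\mathbf u^\top\mathbf U_k)\,1\{|hx+w_k|\le H,\ |\mathbf U_k|\le L_1\}.$$

The level of $\bar g_k$ is $\alpha_{T,k}=[1+o(1)]\alpha_kh^{-\beta}$. Its other parameters tend to $\beta,p_k,q_k$, because $h^{\hat\beta-\beta}\to1$. Thus $\bar g_k$ satisfies (2.5) with $\hat\kappa$, a uniform $C$, and a constant tending to $J_k$.

Also, $\mathbf U_k\to\mathbf Z$ in mean square, and the indicator removes from $\Omega_M$ a set whose measure is smaller than any power of $1/T$. Both conditions of Lemma 2.1 follow.

*Step 2: The conditional likelihood.* The field

$$\Lambda_T(\boldsymbol\theta)=\mathcal L(\mathbf d^*+h\mathbf u,\mathbf e^*+h\mathbf v)/\mathcal L(\mathbf d^*,\mathbf e^*)$$

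is the likelihood ratio of this Poisson model conditional on the marks $(\mathbf Z,\boldsymbol\zeta)$. Its domain is a cube which, by (2.10), eventually contains every bounded set.

Fix $k$ and a selected mark. Then $x$ ranges over an interval of half-length $\ell=H/h\ge L_2$. The center of this interval and all the shifts $w=v_k+\mathbf u^\top\mathbf U_k$ are $\tilde O(L_1^2)=o(\ell)$. Let $N(w)$ be the $L^2$ norm of $\bar g_k(\cdot-w)$ on the interval. Then

$$N(w)\ge c\ell^{1/2}(\alpha_{T,k}+\ell^{\hat\beta}),\qquad |(N^2)'(w)|\le C\ell^{\hat\beta}(\alpha_{T,k}+\ell^{\hat\beta}).$$

The first bound holds because $\alpha_{T,k}$ is either zero or much larger than $\ell^{\hat\beta}$. The second holds because $(N^2)'$ is a difference of two endpoint values of $\bar g_k^2$. Consequently, uniformly,

$$[N(w)-N(w')]^2\le C|w-w'|^2\ell^{\hat\kappa-2},\qquad N(w)/N(0)\to1.\tag{2.12}$$

The marks alone form a Poisson process with root intensity $N(w)$. By (2.12), their likelihood ratio tends to one for fixed $\boldsymbol\theta$. Hence, by Lemma 2.1, the finite-dimensional laws of $\Lambda_T$ converge to those of $\Lambda$.

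Let $\rho(w,w')$ be the affinity between the normalized densities on the interval. We have

$$2N(w)N(w')[1-\rho(w,w')]=\|\bar g_k(\cdot-w)-\bar g_k(\cdot-w')\|^2-[N(w)-N(w')]^2,$$

the norm being taken on the interval. By (2.5) and (2.12), uniformly,

$$2N(0)^2[1-\rho(w,w')]=[J_k+o(1)]\,|w-w'|^{\hat\kappa}.$$

The expected product of these affinities over all the marks, for the parameters $\boldsymbol\theta$ and $\boldsymbol\theta'$, is therefore

$$\exp\Big\{-\tfrac12\sum_k[J_k+o(1)]\,E\big[|v_k-v_k'+(\mathbf u-\mathbf u')^\top\mathbf U_k|^{\hat\kappa};\ |\mathbf U_k|\le L_1\big]\Big\}.$$

Since $\mathbf Z$ is not supported by a hyperplane, the sum lies between $c|\boldsymbol\theta-\boldsymbol\theta'|^{\hat\kappa}$ and $C|\boldsymbol\theta-\boldsymbol\theta'|^{\hat\kappa}$. This gives (2.6) and (2.7) with $\eta=\kappa/2$.

*Step 3: The contamination.* By Lemma 2.2, $(\hat{\mathbf d}-\mathbf d^*)/h$ converges in law to $\boldsymbol\xi$, and $\mathbf V$ is finite. The output is $(1-\boldsymbol\nu^\top\hat{\mathbf d})Y-\hat{\mathbf d}^\top\mathbf Q\mathbf Z$. Hence

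$$\mathbf c_i=\mathbf Q^\top(\hat{\mathbf d}-\mathbf d^*)+O(\varepsilon L_1^2\tilde h^2),$$

which proves (a).

*Part (b).* In the coordinates $\mathbf A^{-1}\mathbf X$, one observes $\mathbf Z$ and $Y^\circ=S+h\mathbf u^\top\mathbf Z$. An output with finite contamination is proportional to $Y^\circ-h\hat{\mathbf u}^\top\mathbf Z$ for some statistic $\hat{\mathbf u}$, and then $\mathbf c_i/h=\hat{\mathbf u}-\mathbf u$.

The loss is bounded, so we may give the procedure a Poisson number of observations with mean $T'=T+T^{2/3}$. This number exceeds $T$ with probability tending to one. We may also project $\mathbf w^\top\hat{\mathbf u}$ onto the range of $\mathbf w^\top\mathbf u$ over $\Theta_R$, after which the truncation is inactive for large $M$. The maximal risk is then at least the Bayes risk of the posterior mean for the uniform prior on $\Theta_R$.

Fix an interior point $\boldsymbol\theta_0=(\mathbf u_0,\mathbf v_0)$ as the true value. Divide the line into $m$ fixed intervals, the $k$th having $a_k$ in its interior. For observations with $Y^\circ-h\mathbf u_0^\top\mathbf Z$ in the $k$th interval, write this quantity as $a_k+hv_{0k}+hx$. Under $\boldsymbol\theta_0+\boldsymbol\theta$, the root intensity of $(x,\mathbf z)$ is

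$$(T'h)^{1/2}f^{1/2}_{h(\mathbf v_0+\mathbf v)}\big(a_k+hv_{0k}+h(x-\mathbf u^\top\mathbf z)\big).$$

Condition 1 of Lemma 2.1 follows from (2.1). For condition 2, use the first bound of (2.9) when $|\mathbf z|>M^{1/2}$. For the other $\mathbf z$, use the second bound with $s=Ch(1+|\mathbf z|)$, noting that $|x|>M$ implies $h|x|>cM^{1/2}s$. The first bound also gives (2.6).

By Lemma 2.2, the error of the posterior mean converges in law to the barycenter of $\Lambda$ over $\Theta_R-\boldsymbol\theta_0$. These errors are bounded, so the Bayes risk converges to the corresponding average over $\boldsymbol\theta_0$. Write $\boldsymbol\theta_0=R\boldsymbol\theta_1$, with $\boldsymbol\theta_1$ interior to $\Theta_1$. As $R\to\infty$, the cubes $\Theta_R-\boldsymbol\theta_0$ exhaust the space, and Fatou's lemma gives the inequality. Equality for (2.4) follows from (a).

Finally, suppose that $\mathbf w^\top\mathbf V\mathbf w=0$ for some $\mathbf w\ne\mathbf 0$. By (a), $\mathbf w^\top\hat{\mathbf u}$ would distinguish $P_{\mathbf 0}$ from $P_{(\mathbf w,\mathbf 0)}$ with vanishing error. This is impossible, since by (2.3) their affinity is at least $(1-C/T)^T$. ■

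### C. Construction of the Initial Estimates

We start from a characteristic function contrast of the kind studied in [11] and [5]. Let $\varphi_n$ be the empirical characteristic function of the training sample. Let $\tilde{\mathbf B}$ minimize

$$\mathcal C_n(\mathbf F)=\sup_{\mathbf t}e^{-|\mathbf t|^2}\Big|\varphi_n(\mathbf F^\top\mathbf t)-\prod_j\varphi_n(t_j\mathbf f_j)\Big|$$

over the square matrices $\mathbf F$ with rows $\mathbf f_j^\top$ of unit norm. Let $\mathbf B$ be $\tilde{\mathbf B}$ without its $i$th row. Here and below, choices are made by any fixed measurable rule.

To find the singularities, we compare square roots of interval counts, as is done in [10] for a symmetric location problem. With $P_n$ the training distribution, put

$$\omega_n(\mathbf b,a,s)=\big|P_n(a<\mathbf b^\top\mathbf X\le a+s)^{1/2}-P_n(a-s<\mathbf b^\top\mathbf X\le a)^{1/2}\big|.$$

Let $\tau=\varepsilon\ln T$. Let $\tilde h$ be the smallest $s\in\{1,\frac12,\frac14,\dots\}$ such that $\omega_n(\mathbf b,a,s)\ge\tau$ for some $a$ and some $\mathbf b$ within $\varepsilon$ of the $i$th row of $\tilde{\mathbf B}$.

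The source is *declared singular* if $\tilde h$ exists and $\tilde h\le T^{-1/2}$. In that case we retain such a $\mathbf b$. We take for the $\tilde a_k$ a maximal set of points, at mutual distances at least $1/\ln T$, satisfying $\omega_n(\mathbf b,\tilde a_k,\tilde h\ln T)\ge\tau$. Otherwise, $\mathbf b$ is the $i$th row of $\tilde{\mathbf B}$.

***Proposition 2.1:*** Scale the sources so that the rows of $\mathbf A^{-1}$ have unit norm. Up to the order and signs of its rows, $\tilde{\mathbf B}=\mathbf A^{-1}+O_P(n^{-1/2})$. With probability tending to one, a source with finite Fisher information is not declared singular. For a singular source, with probability tending to one, it is so declared, exactly $m$ points are found, and (2.10) holds. The same is true under $P_{\boldsymbol\theta_T}$ with $\boldsymbol\theta_T$ bounded.

*Proof:* Let $\varphi$ and $\mathcal C$ be the population versions of $\varphi_n$ and $\mathcal C_n$. The bracketing inequality for Lipschitz classes [21, Ex. 19.7, Cor. 19.35] gives $E\sup_{|\mathbf t|\le R}|\varphi_n-\varphi|\le CRn^{-1/2}$ for $R\ge1$. Hence $\sup|\mathcal C_n-\mathcal C|=O_P(n^{-1/2})$. Passing to $P_{\boldsymbol\theta_T}$ amounts to moving each observation by at most $Ch(1+|\mathbf Z|)$, which preserves this bound.

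The continuous function $\mathcal C$ vanishes only if $\mathbf F\mathbf X$ has independent components. These are nondegenerate, so $\mathbf F$ is invertible. As at most one source is Gaussian, $\mathbf F\mathbf A$ is then a permuted diagonal matrix [8]. This proves consistency.

For the rate, center the sources, which does not change $\mathcal C$. Write $\mathbf F\mathbf A$, up to row scaling, as $\mathbf I+(\delta_{jl})$ with $\delta_{jj}=0$. Let $\vartheta_j$ be the logarithm of the characteristic function of $S_j$ near zero. For small $\mathbf t$, the logarithms of the two terms in $\mathcal C$ differ by

$$\sum_{j\ne l}\delta_{jl}t_j\vartheta_l'(t_l)+O\Big(\sum\delta_{jl}^2\Big).$$

If the linear term vanishes identically, then $\delta_{jl}\vartheta_l'(t_l)/t_l+\delta_{lj}\vartheta_j'(t_j)/t_j=0$ for each pair. Since $\vartheta_j'(t)/t\to-\sigma_j^2\neq0$, either both coefficients vanish or both sources are Gaussian. Hence $\mathcal C(\mathbf F)\ge c\max|\delta_{jl}|$ locally, and the rate follows.

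Let $\omega$ be the population version of $\omega_n$. Slabs form a Vapnik–Chervonenkis class. By the relative deviation inequalities [4, Th. 5.1], with probability tending to one,

$$|P_n^{1/2}-P^{1/2}|\le C(\ln n/n)^{1/2}=O(\varepsilon)=o(\tau)\quad\text{on all slabs}.\tag{2.13}$$

With probability tending to one, the true separating vector is a candidate, and each candidate has $\mathbf b^\top\mathbf X=S+\boldsymbol\delta^\top\mathbf Z$ after a factor $1+O(\varepsilon)$ is absorbed into $S$. Substituting $S=Y-\boldsymbol\delta^\top\mathbf Z$ in $\mathbf B\mathbf X$ gives the first line of (2.10).

The triangle inequality in $L^2(\mu)$ yields

$$\omega^2(\mathbf b,a,s)\le\int[g(x)-g(x-s)]^2\,P(a<x+\boldsymbol\delta^\top\mathbf Z\le a+s)\,dx.$$

With finite Fisher information, this is at most $Cs^2$. Then $\tilde h$, if it exists, is at least $c\tau>T^{-1/2}$. For a singular source, (2.2) and (2.3) give, for all $M\ge2$,

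$$\omega^2(\mathbf b,a,s)\le Cs^\kappa\Big\{M^{-\gamma}+s^\gamma+\max_kP\big[|a_k+\boldsymbol\delta^\top\mathbf Z-a|\le(M+1)s\big]\Big\}.\tag{2.14}$$

In the other direction, for each $k$ and small $s$, some $a\in\{a_k-s,a_k,a_k+s\}$ satisfies

$$\omega(\mathbf b,a,s)\ge cs^{\kappa/2}-C|\boldsymbol\delta|^{\kappa/2}.\tag{2.15}$$

Indeed, by (2.3) and (2.1), it suffices to compare the $L^2$ norms of $g_k$ on two adjacent intervals of length $s$. If $\beta=0$, take one on each side of zero. Otherwise, take the first two on a side where $G_k\ne0$, on which $G_k$ is strictly monotone and homogeneous. The norms differ by at least $cs^{\beta+1/2}$.

Apply (2.14) to all candidates and (2.15) to the true vector. This shows that $\tilde h$ is of exact order $\tau^{2/\kappa}=h(\ln T)^{4/\kappa}$.

Conditioning on all components of $\mathbf Z$ except the one with the largest $|\delta_j|$, we bound the probability in (2.14) by $C(Ms/|\boldsymbol\delta|)^\eta$. The retained $\mathbf b$ has $\omega^2\ge c\tilde h^\kappa$ at $s=\tilde h$. Taking $M$ to be a large constant, we get $|\boldsymbol\delta|\le C\tilde h$.

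Now let $s=\tilde h\ln T$. By (2.15), the threshold $\tau$ is exceeded within $s$ of every $a_k$. Conversely, reaching it requires $\omega^2\ge cs^\kappa(\ln T)^{-2}$. Take $M=(\ln T)^{3/\gamma}$. If $a$ is farther than $2(M+1)s$ from every $a_k$, then (2.14) and Chebyshev's inequality give $\omega^2\le Cs^\kappa(\ln T)^{-3}$. Thus exactly one point is selected near each $a_k$, at distance $\tilde O(h)$, and none elsewhere. ■

### D. Choice of the Working Profiles

The profiles are measured at the larger scale $y=L_4\tilde h$ and then extrapolated. For $x\in\{\pm y,\pm2y,\pm4y\}$, put

$$r_k(x)=\big[(L_3/y)\,P_n(x<\mathbf b^\top\mathbf X-\tilde a_k\le x+y/L_3)\big]^{1/2},$$

and let $\partial_k(x)=r_k(2x)-r_k(x)$ for $x\in\{\pm y,\pm2y\}$.

If $|\ln T/\ln(1/\tilde h)-1|<(\ln T)^{-1/2}$, take $\hat\beta=\hat\alpha_k=0$, $\hat p_k=r_k(y)$ and $\hat q_k=r_k(-y)$. Otherwise, choose $l$ and $x=\pm y$ to maximize $|\partial_l(x)|$, and set

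$$2^{\hat\beta}=\frac{\partial_l(2x)}{\partial_l(x)},\qquad (\hat p_k,\hat q_k)=\frac{(\partial_k(y),\partial_k(-y))}{(2^{\hat\beta}-1)y^{\hat\beta}},\qquad\hat\alpha_k=r_k(y)-\hat p_ky^{\hat\beta}.$$

Unless both $\hat\beta>0$ and $\hat\alpha_k>1/\ln T$, replace $(\hat\alpha_k,\hat p_k,\hat q_k)$ by $(0,|\hat p_k|,|\hat q_k|)$.

***Proposition 2.2:*** For a singular source, with probability tending to one, a multiple of $\hat g_k$ has level $\alpha_k$ and satisfies (2.11). The same is true under $P_{\boldsymbol\theta_T}$ with $\boldsymbol\theta_T$ bounded.

*Proof:* By (2.13), (2.10), (2.3) and (2.1), the square root of the probability in $r_k(x)$ equals the $L^2$ norm of $g_k$ on $(x,x+y/L_3]$, up to $\tilde O(h^{\kappa/2})+O(y^{(\kappa+\gamma)/2})$. On this interval $g_k$ varies by $O(y^\beta/L_3)$. Therefore

$$r_k(x)=g_k(x)+O(y^\beta/L_3),\qquad \partial_k(x)=(2^\beta-1)G_k(x)+O(y^\beta/L_3).$$

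Since $\ln T/\ln(1/\tilde h)=\kappa+O(\ln\ln T/\ln T)$, the first rule is used exactly when $\beta=0$, and it then gives the result.

If $\beta\ne0$, then $|\partial_l(x)|\ge cy^\beta$. Hence $\hat\beta-\beta=O(1/L_3)$, the errors in $\hat p_k,\hat q_k$ are $O(\ln T/L_3)$, and $\hat\alpha_k-\alpha_k=O(y^\beta/L_3)$. The level is thus set to zero exactly when $\alpha_k=0$. When $\alpha_k>0$, multiply $\hat g_k$ by $\alpha_k/\hat\alpha_k=1+O(1/L_3)$. ■

## III. The Quasi-Likelihood Approach for Regular Sources

### A. Derivation of the Separation Procedure

We call a source *regular* if it has an absolutely continuous density $f_i$ whose score $\psi_i^*=-f_i'/f_i$ satisfies $I_i=E\psi_i^{*2}(S_i)<\infty$. For sources not declared singular, we use the projection method of [18] on a growing space, as in [6], followed by one Newton step.

Let $Y_j$ be the initial outputs given by the vectors $\mathbf b$ of Section II-C. Let $\phi_1,\phi_2,\dots$ be smooth, compactly supported functions whose span is uniformly dense in the continuous functions vanishing at infinity. Choose $\psi_i$ to minimize the training average of $\psi^2(Y_i)-2\psi'(Y_i)$ over the span of $\phi_1,\dots,\phi_T$, subject to $|\psi|,|\psi'|,|\psi''|\le\ln T$.

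With hats denoting sample moments over $t>n$, solve, pair by pair,

$$\hat E[\psi_i'(Y_i)]\,\widehat{\operatorname{var}}(Y_j)\,d_{ij}+\widehat{\operatorname{cov}}[\psi_i(Y_i),Y_i]\,d_{ji}=\widehat{\operatorname{cov}}[\psi_i(Y_i),Y_j].\tag{3.1}$$

There is one equation for each $i$ not declared singular and each $j\neq i$. We put $d_{ji}=0$ if $j$ is declared singular. Values that are undefined or exceed $T^{-1/4}$ in modulus are set to zero. The output is $Y_i-\sum_{j\ne i}d_{ij}Y_j$.

### B. Asymptotic Properties of the Estimator

***Proposition 3.1:*** Under the assumptions of Section I, let the $i$th source be regular. If the $j$th is regular, then $\sqrt T(c_{ij},c_{ji})^\top$ converges in law to $N(\mathbf 0,\mathbf J_{(ij)}^{-1})$. If the $j$th is singular, then $\sqrt Tc_{ij}$ converges in law to $N(0,1/(I_i\sigma_j^2))$.

*Proof:* With probability tending to one, $Y_j=S_j+\sum_l\delta_{jl}S_l$ with all $\delta_{jl}=O(\varepsilon)$. Since $S_i$ has a moment of order greater than two, the $L^1$ distance between its distribution function and the training distribution function of $Y_i$ is $O_P(\varepsilon)$.

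The functions $\psi^2-2\psi'$ have Lipschitz constant $O(\ln^2T)$. Hence the training criterion is uniformly within $o_P(1)$ of

$$E[\psi^2(S_i)-2\psi'(S_i)]=E[\psi(S_i)-\psi_i^*(S_i)]^2-I_i.$$

By density, $\psi_i\to\psi_i^*$ in $L^2(f_i)$, in probability.

Condition on the training part, and expand the right side of (3.1) around $\mathbf S$. If the moments of order $2+\eta\le3$ are finite, then $\hat E|\mathbf S|^3=O_P(T^{(1-\eta)/2})$. The second-order remainder is thus $O_P(\varepsilon^2T^{(1-\eta)/2}\ln T)=o_P(T^{-1/2})$.

The coefficients of the linear terms, and those on the left of (3.1), are within $O_P(T^{-c})$ of their population values at $\mathbf S$. This follows from the inequality $E|\sum x_t|^p\le2\sum E|x_t|^p$ for independent centered variables [22], with $p=1+\eta/2$. By independence of the sources, the right side of (3.1) is therefore

$$\hat E[\psi_i^*(S_i)(S_j-ES_j)]+E[\psi_i'(S_i)]\sigma_j^2\delta_{ij}+\operatorname{cov}[\psi_i(S_i),S_i]\delta_{ji}+o_P(T^{-1/2}).$$

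In the first term we have replaced $\psi_i-E\psi_i(S_i)$ by $\psi_i^*$, which causes a centered error of variance $o(1/T)$.

Integration by parts gives $E\psi_i'(S_i)\to I_i$ and $\operatorname{cov}[\psi_i(S_i),S_i]\to1$. Also, $c_{ij}=[1+O(\varepsilon)](d_{ij}-\delta_{ij})+O(T^{-1/4}\varepsilon)$.

For a regular pair, the two score terms have covariance matrix $\mathbf J_{(ij)}$. It is invertible because $I_i\sigma_i^2\ge1$, with equality only for a Gaussian source. For a singular $j$, we have $d_{ji}=0$ and, by (2.10), $\delta_{ji}=o(T^{-1/2})$. In both cases the solution is $O_P(\varepsilon)$, so the truncation is inactive, and the central limit theorem gives the result. ■

The second variance is the Cramér–Rao bound for the model in which $c_{ij}$ is the only unknown.

## IV. Some Examples and Explicit Bounds

### A. Examples of Singular Sources

Table I lists some singular densities. In each case, (2.1) follows by expanding $g$ at the singular points. Condition (2.2) holds because $|g'(x)|\le C|x-a_k|^{\beta-1}$ near these points and $g'$ is square integrable elsewhere.

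**TABLE I**

| Density | $\kappa$ | Order of $\mathbf c_i$ |
|---|---|---|
| Uniform, one-sided exponential | $1$ | $T^{-1}$ |
| Arcsine | $1/2$ | $T^{-2}$ |
| Semicircle | $3/2$ | $T^{-2/3}$ |
| Gamma or Weibull with shape $p<2$ | $p$ | $T^{-1/p}$ |
| Proportional to $\exp(-\lvert s\rvert^p/p)$, $p<1/2$ | $1+2p$ | $T^{-1/(1+2p)}$ |

For two uniform sources, the cubic separating function of [18] has asymptotic mean square contamination about $0.37/T$. Theorem 2.1 replaces this by $\mathbf V/T^2$ and shows that the constant is minimax.

### B. A Cramér–Rao Inequality for Edges

Call $a_k$ an *edge* of height $\lambda_k=p_k^2+q_k^2$ if $\kappa=1$ and $p_kq_k=0$. Although the Fisher information of the source is infinite, integrating out the unknown edge positions leaves a finite information about $\mathbf u$.

***Proposition 4.1:*** If all the $a_k$ are edges, then

$$\mathbf V\ge\Big(\sum_k\lambda_k^2\Big)^{-1}\operatorname{diag}(\sigma_j^{-2})_{j\ne i}.$$

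*Proof:* A change of variable in $\mathbf v$ lets us assume that $E\mathbf Z=\mathbf 0$. Put $s_k=1$ if $q_k=0$ and $s_k=-1$ otherwise. Then

$$\Lambda_k(\boldsymbol\theta)=e^{\lambda_ks_kv_k}\,1\{s_kv_k<m_k(\mathbf u)\},\qquad m_k(\mathbf u)=\min_{(x,\mathbf z)\in\Pi_k}s_k(x-\mathbf u^\top\mathbf z).$$

Integrating over $\mathbf v$, we see that $\boldsymbol\xi$ is the mean of the log-concave density $\pi(\mathbf u)\propto\exp\sum_k\lambda_km_k(\mathbf u)$.

The vector $\boldsymbol\Psi=\nabla\ln\pi(\mathbf 0)$ equals $-\sum\lambda_ks_k\mathbf z_k$, where $\mathbf z_k$ is the mark of the point nearest to the $k$th edge. These marks are independent copies of $\mathbf Z$, so

$$E(\boldsymbol\Psi\boldsymbol\Psi^\top)=\Big(\sum_k\lambda_k^2\Big)\operatorname{diag}(\sigma_j^2).$$

Let $\bar\pi=\Lambda/\int\Lambda$. Displacing the points by $x\mapsto x+v_k+\mathbf u^\top\mathbf z$ translates $\bar\pi$ by $\boldsymbol\theta$. On the event $\bar\pi(\mathbf 0)>0$, the law of the displaced processes has density $\Lambda(\boldsymbol\theta)$ with respect to the original law. Since $\bar\pi(\boldsymbol\theta)=\Lambda(\boldsymbol\theta)\bar\pi(\mathbf 0)$, every nonnegative functional $F$ satisfies

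$$E[F(\bar\pi(\boldsymbol\theta+\cdot))\,\bar\pi(\boldsymbol\theta)]=E[F(\bar\pi)\,\bar\pi(-\boldsymbol\theta)].$$

Integrate over $\boldsymbol\theta$, and apply the identity to the positive and negative parts of the entries of $\boldsymbol\xi\boldsymbol\Psi^\top$. Integration by parts then gives

$$E(\boldsymbol\xi\boldsymbol\Psi^\top)=E\int(\boldsymbol\xi-\mathbf u)\nabla\pi(\mathbf u)^\top d\mathbf u=\mathbf I.$$

The second moment matrix of $(\boldsymbol\xi,\boldsymbol\Psi)$ is nonnegative, whence $\mathbf V\ge[E(\boldsymbol\Psi\boldsymbol\Psi^\top)]^{-1}$. ■

### C. The Cost of Not Knowing the Density

When $m=1$, $f_{\mathbf v}$ is a translate of $f$. Theorem 2.1 then shows that knowing the density up to a translation brings no gain. With many singular points, knowing the density can bring an arbitrarily large gain.

***Proposition 4.2:*** Let $S$ be uniform on $\bigcup_{l=0}^{r-1}[2l,2l+1]$, the other sources being fixed. Then

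$$\mathbf V\ge(r/2)\operatorname{diag}(\sigma_j^{-2}).$$

On the other hand, for all large $r$, a procedure that knows this density but not $\mathbf A$ achieves

$$\limsup_TP(T|\mathbf c_i|>x)\le Ce^{-x/C},\qquad x>0,$$

with $C$ independent of $r$. This holds under $P_{(\mathbf u_T,\mathbf 0)}$ for every bounded sequence $\mathbf u_T$.

*Proof:* There are $2r$ edges of height $1/r$, so the first assertion follows from Proposition 4.1.

For the second, rescale the $i$th row of $\tilde{\mathbf B}$ so that the sample mean of its output equals the known mean $r-1/2$. Choose any $\mathbf b$ within $T^{-1/4}$ of it for which all the $\mathbf b^\top\mathbf X(t)$ lie in the known support. The true vector qualifies with probability tending to one. Write $\mathbf b^\top\mathbf X=S+\boldsymbol\delta^\top\mathbf W$, where $\mathbf W=(S/r,\mathbf Z)$ and $\boldsymbol\delta\to\mathbf 0$.

Choose $K$ linearly independent points in the product of $(0,2)$ and the support of $\mathbf Z$. Take small boxes around them, not depending on $r$. For every $\boldsymbol\delta$, we then have $|\boldsymbol\delta^\top\mathbf W|\ge c|\boldsymbol\delta|$ on one of the boxes.

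For large $r$, each box covers at least a fixed fraction of the $r$ intervals. With limiting probability at least $1-Ce^{-x/C}$, each box therefore contains an observation with $S$ within $x/T$ of a right endpoint, and another with $S$ within $x/T$ of a left endpoint. If $c|\boldsymbol\delta|>x/T$, one of these observations would be moved out of the support. Hence $|\boldsymbol\delta|\le x/(cT)$, which gives the result. ■

## V. Conclusion

We have obtained the local minimax bound for extracting a source with finitely many dominant power singularities of order below two, together with a blind procedure that attains it and the limit law of its errors. The same procedure attains the bound of Pham and Garat for regular pairs. The shapes of the singularities can be learned at no asymptotic cost, whereas ignorance of their positions can cost an arbitrarily large factor.

The results do not cover temporally correlated sources, nor the extraction of a source of the borderline order $\kappa=2$, such as a triangular one. The tuning sequences were chosen for the proofs, and we make no claim about computing time or performance on short records.

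## References

[1] S. Amari and J.-F. Cardoso, "Blind source separation—Semiparametric statistical approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 2692–2700, 1997.

[2] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, pp. 473–480, 1984.

[3] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, pp. 647–671, 1982.

[4] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Statist.*, vol. 9, pp. 323–375, 2005.

[5] A. Chen and P. J. Bickel, "Consistent independent component analysis and prewhitening," *IEEE Trans. Signal Processing*, vol. 53, pp. 3625–3632, 2005.

[6] ——, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, pp. 2825–2855, 2006.

[7] V. Chernozhukov and H. Hong, "Likelihood estimation and inference in a class of nonregular econometric models," *Econometrica*, vol. 72, pp. 1445–1480, 2004.

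[8] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, pp. 287–314, 1994.

[9] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[10] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730, 2025.

[11] J. Eriksson and V. Koivunen, "Characteristic-function-based independent component analysis," *Signal Processing*, vol. 83, pp. 2195–2208, 2003.

[12] K. Hirano and J. R. Porter, "Asymptotic efficiency in parametric structural models with parameter-dependent support," *Econometrica*, vol. 71, pp. 1307–1338, 2003.

[13] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory.* New York: Springer, 1981.

[14] M. Jirak, A. Meister, and M. Reiß, "Adaptive function estimation in nonparametric regression with one-sided errors," *Ann. Statist.*, vol. 42, pp. 1970–2002, 2014.

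[15] Y.-C. Kao, M. Xu, and C.-H. Zhang, "Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation," in *Proc. Conf. Learning Theory*, 2024.

[16] A. Meister and M. Reiß, "Asymptotic equivalence for nonparametric regression with non-regular errors," *Probab. Theory Related Fields*, vol. 155, pp. 201–229, 2013.

[17] D. T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Processing*, vol. 48, pp. 363–375, 2000.

[18] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 1712–1725, 1997.

[19] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, pp. 391–421, 1939.

[20] Y. Shereshevski, A. Yeredor, and H. Messer, "Super-efficiency in blind signal separation of symmetric heavy-tailed sources," in *Proc. IEEE Workshop Statist. Signal Processing*, 2001.

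[21] A. W. van der Vaart, *Asymptotic Statistics.* Cambridge, U.K.: Cambridge Univ. Press, 1998.

[22] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.

[23] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Networks*, vol. 18, pp. 809–822, 2007.

[24] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.
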